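# SAFE POLICY TESTING WITHOUT A FAILURE BUDGET

Claude

*Autonomous unpublished manuscript*

## Abstract

An untested policy can be evaluated under a per-episode risk limit $\beta$ by mixing it with a safe baseline. Existing methods raise its share as confidence bounds tighten, so their safety guarantee fails with some probability. We ask whether this failure budget is needed. We call a procedure *dominated* if, whatever the true risks, its catastrophes can be coupled to form a subset of those of a single policy with risk $\beta$. A rule with one integer counter is dominated, uses no confidence bounds, and reaches the sampling rate available when the candidate's risk is known. The proof is a one-sided form of Burke's output theorem for queues. With baseline slack $s$ and candidate risk $p<\beta$, the rule executes the baseline $\beta(1-\beta)/(s(\beta-p))$ times in expectation over an infinite run. The tail exponent of this count is exactly optimal. For policy libraries, we determine the minimax costs of dominated selection and search up to universal constants.

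## 1 Introduction

Testing a policy under a risk limit involves two uncertain claims: that the final recommendation is safe, and that the testing was safe. The first is a statistical conclusion and must be allowed to fail. Must the second be allowed to fail as well?

Qiao, Lin, Wang and Yao [1] use one failure budget $\delta$ for both claims. Their method, JACE, mixes candidates with a baseline and bounds each episode's risk given all earlier assignments and outcomes. They show that this forces a waiting cost proportional to $\log(1/\delta)$. At $\delta=0$, their constraint permits no increase in sampling, because no finite record rules out a risk close to one.

We instead constrain the law of the catastrophe sequence. We require it to be stochastically smaller than the sequence produced by a policy whose risk equals the limit. The constraint in [1] gives this comparison outside an event of probability $\delta$. We require it exactly.

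A simple rule meets the requirement. Tokens arrive at random, the candidate runs whenever a token is held, and each of its catastrophes destroys a token. Consider the default parameters of the scaling study in [1]: a 15% limit, a baseline risk of 10.2% and a candidate risk of 13%. Their constraint at $\delta=0$ assigns at least 94.6% of episodes to the baseline forever. The token rule uses about 133 baseline episodes in total, in expectation.

**Contributions.** We establish three results.

**(1). Safe testing with no failure probability.** The token rule is dominated for every candidate risk. A variant also keeps the risk at most $\beta$ after every possible sequence of past outcomes, even when the baseline risk is only known to be bounded.

**(2). Exact costs and matching lower bounds.** We compute the token rule's waiting cost. For $\beta\le1/2$ and a baseline at its risk bound, the rule is within a universal factor of the fastest dominated procedure at every candidate risk and sample size. In the worst case over the baseline, its exponential moments have exactly the optimal growth rate.

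**(3). Tight rates for libraries.** We solve the completion and search tasks of [1] under domination, with no logarithmic gap. For search, the waiting cost is independent of $\delta$. The total cost can therefore fall below the lower bound for the constraint in [1] by an unbounded factor.

## 2 Problem Setup

We use the model of [1]. Policy $0$ is the baseline and policies $1,\dots,K$ are candidates. An episode of policy $j$ ends in a catastrophe with unknown probability $p_j$. We know $0\le\beta_0<\beta<1$ with $p_0\le\beta_0$. An *instance* is a vector in $[0,\beta_0]\times[0,1]^K$. Put
$$s=\beta-\beta_0,\qquad a=\frac{s}{1-\beta_0}.$$

**Assumption 2.1** (Observation model)**.** In round $t$, a procedure chooses a policy $J_t$ using its past observations and private randomness. It observes a fresh outcome $X_t\sim\mathrm{Bernoulli}(p_{J_t})$. If it stops, the baseline is executed in all later rounds.

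**Definition 2.2** (Domination and outcome safety)**.** A procedure is *dominated* if, on every instance, $(X_t)$ can be coupled with i.i.d. $\mathrm{Bernoulli}(\beta)$ variables $(B_t)$ so that
$$X_t\le B_t\quad\text{for all }t,\text{ almost surely.}$$
It is *outcome-safe* on an instance if $\mathbb P(X_t=1\mid X_1,\dots,X_{t-1})\le\beta$ almost surely for all $t$.

Outcome safety on every instance implies domination. To see this, generate $X_t$ and $B_t$ by comparing one fresh uniform variable with the conditional risk and with $\beta$.

Domination controls every increasing function of the catastrophe sequence. Each episode has risk at most $\beta$, and the count in each window has at most binomial tails. Any monitor that is monotone in the catastrophes raises an alarm no more often than it would for a policy of risk $\beta$.

**Relation to full-history safety.** Definition 2.2 of [1] requires that, with probability $1-\delta$, we have $\mathbb P(X_t=1\mid\mathcal F_{t-1})\le\beta$ for all $t$. Here $\mathcal F_{t-1}$ includes past assignments. We call this *full-history safety*. The coupling above then gives $X\le B$ with probability $1-\delta$. Neither definition implies the other: full-history safety allows arbitrary behavior on a rare event, while domination does not condition on assignments.

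At $\delta=0$, full-history safety caps the total candidate probability at $a$ in every round. Indeed, every possible history remains possible when $p_0=\beta_0$ and all candidates have risk $q\in(\beta,1)$. The cap on that instance is $s/(q-\beta_0)$, and we let $q\uparrow1$.

## 3 The Token Rule

Sections 3 and 4 treat one candidate, with risk $p$. Section 5 returns to libraries.

### 3.1 Tokens and safe sampling

> **Algorithm 1** The token rule
>
> **Input:** $\beta_0<\beta$. Set $Q_0=0$.
>
> **for** $t=1,2,\dots$ **do**
> 1. Draw $G_t\sim\mathrm{Bernoulli}(a)$ if $Q_{t-1}=0$, and $G_t\sim\mathrm{Bernoulli}(\beta)$ otherwise.
> 2. If $Q_{t-1}+G_t\ge1$, execute the candidate and set $Q_t=Q_{t-1}+G_t-X_t$.
> 3. Otherwise execute the baseline and set $Q_t=0$.

A candidate with $p<\beta$ accumulates tokens and eventually runs without interruption. One with $p>\beta$ keeps emptying the queue. The rule never reads baseline outcomes.

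**Theorem 3.1** (Safety)**.** *Algorithm 1 is dominated. If $p_0=\beta_0$, it is outcome-safe for every $p\in[0,1]$.*

Appendix A.2 gives the proof. When $p>\beta$ and $p_0=\beta_0$, the queue has an equilibrium in which the catastrophes are exactly i.i.d. $\mathrm{Bernoulli}(\beta)$, whatever $p$ is. From an empty start, the net probability flow between adjacent queue lengths points upward. Conditioning on either outcome preserves this property, and the conditional risk equals $\beta$ minus the total flow.

The rule remains dominated if it is stopped at any stopping time. For $p\ge p_0$, switching to the baseline only removes catastrophes under the coupling $X_t=\mathbf 1\{U_t\le p_{J_t}\}$ with uniform $U_t$. For $p<p_0$, both policies are safe.

### 3.2 Outcome safety with an unknown baseline risk

A safer baseline removes catastrophes, but it also makes the remaining ones more informative about the queue. Take $p_0=0$, $\beta=1/2$ and $p=0.9$. After outcomes $0,1,0,1$, the conditional risk of Algorithm 1 tends to $3p/4>\beta$ as $s\downarrow0$.

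The *debt rule* avoids this by charging baseline catastrophes too. It starts at $Q_0=-D$, where
$$\mathbb P(D=k)=(1-\rho)\rho^k\quad(k\ge0),\qquad \rho=\frac{\beta_0(1-\beta)}{\beta(1-\beta_0)}.$$
In each round it draws $A_t\sim\mathrm{Bernoulli}(\beta)$. It executes the candidate if $Q_{t-1}+A_t\ge1$, and the baseline otherwise. In both cases it sets $Q_t=Q_{t-1}+A_t-X_t$.

**Theorem 3.2** (Safety of the debt rule)**.** *The debt rule is outcome-safe on every instance.*

This is also proved in Appendix A.2.

## 4 The Cost of Dominated Testing

How much does domination slow collection? Let $T_n$ be the round of the $n$th candidate episode. Let $I_t$ count baseline episodes in the first $t$ rounds, and let $I_\infty$ be its limit. Write $\psi_p(n)$ for $\mathbb ET_n$ under Algorithm 1, with $\psi_p(0)=0$.

**Theorem 4.1** (Expected collection cost)**.** *For every $p\in[0,1]$ and $n\ge1$,*
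$$\psi_p(n)\le\underbrace{n\max\Big\{1,\frac{p-\beta_0}{s}\Big\}}_{\text{cost when }p\text{ is known}}+\frac{1+\sqrt{2\beta n}}{s}.\tag{1}$$
*If $p>\beta$, the last term can be replaced by $p(1-p)/(s(p-\beta))$. If $p<\beta$, then $\mathbb P(I_\infty\ge k)=\zeta^k$ for all $k\ge0$, where*
$$\zeta=\frac{\beta(1-\beta)}{\beta(1-\beta)+s(\beta-p)},\qquad\text{so}\qquad\mathbb EI_\infty=\frac{\beta(1-\beta)}{s(\beta-p)}.\tag{2}$$
*For every $p$, the debt rule satisfies*
$$\mathbb ET_n=n+\frac{s}{\beta-p_0}\big(\psi_p(n)-n\big)+\frac{\beta_0(1-\beta)}{s(\beta-p_0)}.\tag{3}$$

Appendix A.3 gives the proof. By (2), any sequential test of a candidate with $p<\beta$ can be made dominated at an additive cost that does not depend on its confidence level. The waiting term in [1, Theorem 4.1] has the same scale $\beta/(s(\beta-p))$ near the limit, multiplied by a logarithm that grows as $\log(1/\delta)$. The debt rule pays an additional start-up cost and then uses the true slack $\beta-p_0$.

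### 4.1 Matching lower bounds

Could another dominated procedure be faster? Both bounds below allow the competitor to be tuned to the value of $p$ at which it is evaluated.

**Theorem 4.2** (Optimal expected cost)**.** *Let $\beta\le1/2$ and $p_0=\beta_0$. For every $p\in[0,1]$ and $n\ge1$, every dominated procedure has $\mathbb ET_n\ge\psi_p(n)/201$.*

For exponential moments the comparison is sharp. Given $0<p<q<1$ with $q>\beta$, define
$$\phi=\frac{p(1-q)}{q(1-p)},\qquad M(x)=1-x+x\phi,\qquad z=\frac{M(\beta_0)}{M(q)},\qquad\lambda=\frac{M(\beta)}{M(q)}>1.$$

**Theorem 4.3** (Optimal exponential moments)**.** *For every $t\ge1$,*
$$\sup_{p_0\le\beta_0}\mathbb E_{p_0,p}\,z^{I_t}\ \ge\ \lambda^t\qquad\text{for every dominated procedure},\tag{4}$$
$$\sup_{p_0\le\beta_0}\mathbb E_{p_0,p}\,z^{I_t}\ \le\ \Big(1+\frac{a(1-q)}{q-\beta}\Big)\lambda^t\qquad\text{for Algorithm 1}.\tag{5}$$
*Consequently, Algorithm 1 minimizes the exponential growth rate of $\sup_{p_0}\mathbb E_{p_0,p}\,y^{I_t}$ among dominated procedures, simultaneously for all $p\in(0,1)$ and $y>1$. For $0<p<\beta$ and $\zeta'<\zeta$, no dominated procedure satisfies $\mathbb P_{p_0,p}(I_\infty\ge k)=O(\zeta'^k)$ for every $p_0\le\beta_0$.*

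Appendices A.4 and A.5 give the proofs. A change of measure converts the baseline count at risk $p$ into the catastrophe count at the unsafe risk $q$. Domination bounds the latter by a binomial variable, and the queue in equilibrium attains that bound.

## 5 Selecting from a Library

Each candidate needs its own queue, since tokens earned by a safe policy cannot be spent on an unsafe one. We run the queues in epochs whose lengths are fixed when they start.

Let $\mathsf A$ be any sequential algorithm that requests observations without regard to safety. Keep a first-in-first-out buffer for each candidate. When $\mathsf A$ requests candidate $j$, run epochs for $j$ until its buffer is nonempty, and return the oldest entry. Epoch $k=0,1,\dots$ of candidate $j$ runs Algorithm 1 from an empty queue for $2^k$ rounds and buffers the candidate outcomes. Baseline requests are executed directly.

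**Proposition 5.1** (Buffered testing)**.** *The buffered procedure is dominated and has the same output law as $\mathsf A$. If $\mathsf A$ stops after $N_j$ requests to each policy $j$, the expected number of episodes is at most*
$$\mathbb EN_0+34\sum_{j=1}^K\mathbb E\,\psi_{p_j}(N_j).$$

We apply this to the two tasks of [1]. Fix a margin $\eta$, an error probability $\delta$ and known utilities $u_0,\dots,u_K$.

- *Completion* must return, with probability at least $1-\delta$, a policy of risk at most $\beta$ whose utility is at least that of the baseline and of every candidate with risk at most $\beta-\eta$.
- *Search* stops only by returning a candidate. On every instance, it may return one of risk above $\beta$ with probability at most $\delta$. Its cost is measured on instances having a candidate of risk at most $\beta-\eta$.

Here $\delta$ applies only to the recommendation.

**Theorem 5.2** (Minimax costs)**.** *Let $\beta\le1/2$, $0<\eta\le\beta/2$ and $0<\delta\le1/4$. Up to universal constant factors, the smallest worst-case expected number of episodes of a dominated procedure is*
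$$K\Big(\frac{\beta}{\eta^2}+\frac{\beta}{s\eta}\Big)\log\frac1\delta\qquad\text{for completion},\tag{6}$$
$$\frac{\beta}{\eta^2}\Big(K+\log\frac1\delta\Big)+\frac{K\beta}{s\eta}\qquad\text{for search}.\tag{7}$$
*Outcome safety on every instance can be obtained at an additional cost of $O(K\beta_0/s^2)$.*

Appendices A.6–A.8 give the proofs. Rate (6) has the order of the completion lower bound in [1]. Thus exact domination costs no more in the worst case than full-history safety with a failure budget.

For search it can cost much less. The JACE-MS appendix of [1] shows that full-history safety requires order $(\beta/\eta^2+\beta/(s\eta))(K+\log(1/\delta))$ episodes. This exceeds (7) by a factor of order
$$\min\{1+\eta/s,\ 1+K^{-1}\log(1/\delta)\}.$$

## 6 Related Work

**Safe data collection.** The model, both library tasks and their hard instances come from [1]. Stage-wise constrained bandits [2] also restrict mixtures using confidence bounds. Conservative bandits [3] maintain a cumulative budget, which resembles our counter but does not control bursts of catastrophes. Saligrama [4] bounds the information available before a risky commitment under chance constraints. Castellano et al. [5] detect unsafe actions almost surely with bounded expected exposure, and Bahar et al. [6] impose per-round safety under a prior. Our guarantee concerns the whole catastrophe sequence on every instance.

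**Queues and urns.** Burke [7] proved that a stationary Markovian queue has Poisson output. Hsu and Burke [8] treated discrete time, and Kelly [9] developed the general theory of quasi-reversibility. The equality case of Lemma A.1 is this classical phenomenon. Its inequality case is related to order preservation in birth–death chains [10]. Ivanova's drop-the-loser urn [11] also removes a ball after each failure and replenishes balls by immigration, in order to allocate clinical treatments. Our contribution is to use a queue to enforce a risk limit for an unknown policy, and to prove that doing so is optimal.

**Sequential testing.** Our lower bounds on expected cost use standard change of measure [12]. Per-arm buffers appear in reductions for delayed feedback [13]. The staged test in Appendix A.7 borrows the gradually relaxed thresholds used in median elimination [14] and biased-coin search [15].

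## 7 Conclusion

A policy of unknown risk can be tested at the best sustainable rate while its catastrophes remain dominated by those of a policy at the risk limit. The guarantee needs no confidence bounds and has no failure probability. Statistical error is then confined to the final recommendation.

**Limitations and open questions.** Our rules are not full-history safe. Someone who sees a positive counter knows that the next episode has risk $p$, so the conditional guarantee applies to observers who see only outcomes. All results assume stationary binary outcomes and a valid bound $\beta_0$. We have not determined the best constant in Theorem 4.2, or whether outcome safety requires the start-up term in (3). Several simultaneous risk limits also remain open.

## References

[1] X. Qiao, Y. Lin, X. Wang and T. Yao. Safe policy selection: When to stop and what it costs. arXiv:2612.32073, 2026.

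[2] A. Pacchiano, M. Ghavamzadeh, P. Bartlett and H. Jiang. Stochastic bandits with linear constraints. *AISTATS*, 2021.

[3] Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. *ICML*, 2016.

[4] V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.

[5] A. Castellano, H. Min, J. Bazerque and E. Mallada. Learning to act safely with limited exposure and almost sure certainty. arXiv:2105.08748, 2021.

[6] G. Bahar, O. Ben-Porat, K. Leyton-Brown and M. Tennenholtz. Learning under invariable Bayesian safety. arXiv:2006.04497, 2020.

[7] P. J. Burke. The output of a queuing system. *Operations Research*, 4:699–704, 1956.

[8] J. Hsu and P. J. Burke. Behavior of tandem buffers with geometric input and Markovian output. *IEEE Transactions on Communications*, 24, 1976.

[9] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

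[10] J. Keilson and A. Kester. Monotone matrices and monotone Markov processes. *Stochastic Processes and their Applications*, 5, 1977.

[11] A. Ivanova. A play-the-winner-type urn design with reduced variability. *Metrika*, 58, 2003.

[12] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

[13] P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

[14] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

[15] O. Grossman and D. Moshkovitz. Amplification and derandomization without slowdown. *FOCS*, 2016.

[16] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

## A Proofs of the Main Results

We begin with the lemma behind both safety theorems. The single-candidate bounds come next, followed by the library results. The symbol $C$ denotes a universal constant.

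### A.1 A one-sided output theorem

**Lemma A.1** (Upward flow is preserved)**.** *Let $Q_t=Q_{t-1}+A_t-X_t$ be integer-valued, with $A_t,X_t\in\{0,1\}$. Suppose that, given the past, the law of $(A_t,X_t)$ depends only on $Q_{t-1}$, and that $A_t=1$ has probability $\beta$ in every state. Put*
$$b_n=\mathbb P(A_t=1,X_t=0\mid Q_{t-1}=n),\qquad d_n=\mathbb P(A_t=0,X_t=1\mid Q_{t-1}=n).$$
*For a finite measure $f$ on $\mathbb Z$, define its flow by $e_n(f)=b_nf_n-d_{n+1}f_{n+1}$.*

*If the law of $Q_0$ has nonnegative flow at every $n$, then $\mathbb P(X_t=1\mid X_1,\dots,X_{t-1})\le\beta$ for all $t$. If its flow vanishes, then $(X_t)$ is i.i.d. $\mathrm{Bernoulli}(\beta)$.*

*Proof.* In state $n$, the pairs $(1,1)$ and $(0,0)$ have probabilities $\beta-b_n\ge0$ and $1-\beta-d_n\ge0$. For a binary word $x$ of length $t$, set
$$f^x_n=\mathbb P\big((X_1,\dots,X_t)=x,\ Q_t=n\big),\qquad e^x_n=e_n(f^x).$$
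Appending one outcome gives
$$f^{x1}_n=(\beta-b_n)f^x_n+d_{n+1}f^x_{n+1}=\beta f^x_n-e^x_n,\tag{8}$$
$$f^{x0}_n=(1-\beta-d_n)f^x_n+b_{n-1}f^x_{n-1}=(1-\beta)f^x_n+e^x_{n-1}.$$
Substituting into the definition of flow yields
$$e^{x1}_n=(\beta-b_n)e^x_n+d_{n+1}e^x_{n+1},\qquad e^{x0}_n=(1-\beta-d_{n+1})e^x_n+b_ne^x_{n-1}.$$
All coefficients are nonnegative. By induction, nonnegative flow stays nonnegative and zero flow stays zero. Summing (8) over $n$ gives $\mathbb P(x1)=\beta\,\mathbb P(x)-\sum_ne^x_n$, which proves both claims. □

### A.2 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* First let $p_0=\beta_0$. Set $A_t=G_t$ when $Q_{t-1}\ge1$, and $A_t=\max\{G_t,X_t\}$ when $Q_{t-1}=0$. Then $Q_t=Q_{t-1}+A_t-X_t$ in every case. In state zero,
$$\mathbb P(A_t=1)=a+(1-a)\beta_0=\beta.$$
Lemma A.1 therefore applies with
$$b_0=a(1-p),\quad d_0=0,\qquad b_n=\beta(1-p),\quad d_n=(1-\beta)p\quad(n\ge1).\tag{9}$$
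Set $b_n=d_n=0$ on the unvisited negative states. The point mass at zero has flow $b_0\ge0$ at $n=0$ and zero elsewhere. This proves outcome safety.

For $p_0<\beta_0$, define a padded sequence $\bar X\ge X$. In each baseline round, independently change a zero to a one with probability $(\beta_0-p_0)/(1-p_0)$. The rule ignores baseline outcomes, so $\bar X$ has the law of the outcomes at baseline risk $\beta_0$. Hence $\bar X$, and therefore $X$, is dominated. □

*Proof of Theorem 3.2.* Put $\mu_n=p$ for $n\ge1$ and $\mu_n=p_0$ for $n\le0$. Lemma A.1 applies with $b_n=\beta(1-\mu_{n+1})$ and $d_{n+1}=(1-\beta)\mu_{n+1}$.

Let $f$ be the law of $-D$. For $n\ge0$, we have $f_{n+1}=0$, so $e_n(f)\ge0$. For $n<0$, we have $f_n=\rho f_{n+1}$, so
$$e_n(f)=f_{n+1}\,\frac{(1-\beta)(\beta_0-p_0)}{1-\beta_0}\ge0.\qquad\square$$

### A.3 Proof of Theorem 4.1

**The candidate's clock.** Let $R_k$ be the queue length after the $k$th candidate episode, with $R_0=0$. Its law is given by
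$$R_k=\max\{R_{k-1}+A'_k,\,1\}-Y_k,\tag{10}$$
where $A'_k\sim\mathrm{Bernoulli}(\beta)$ and $Y_k\sim\mathrm{Bernoulli}(p)$ are all independent. Define
$$h_p(n)=(1-\beta)\sum_{k<n}\mathbb P(R_k=0).$$
Each visit of $R$ to zero is followed by a geometric number of baseline episodes, with mean $(1-a)/a=(1-\beta)/s$. This observation and the expectation of (10) give
$$\psi_p(n)=n+h_p(n)/s,\qquad h_p(n)=n(p-\beta)+\mathbb ER_n.\tag{11}$$

**The uniform bound.** Induction in (10) shows that $R_n=F_n+\sum_{k\le n}(A'_k-Y_k)$, where
$$F_n=\max_{1\le k\le n}\Big(1+\sum_{i<k}Y_i-\sum_{i\le k}A'_i\Big).$$
Thus $h_p(n)=\mathbb EF_n$. Changing one $Y_i$ from zero to one increases $F_n$ by zero or one. A monotone coupling therefore gives $h_p(n)\le h_\beta(n)+n(p-\beta)_+$.

At $p=\beta$, the expected increment of $R_k^2$ is $2\beta(1-\beta)$ from a positive state and $1-\beta$ from zero. Hence
$$h_\beta(n)^2=(\mathbb ER_n)^2\le\mathbb ER_n^2\le2\beta n+h_\beta(n).$$
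It follows that $h_\beta(n)\le1+\sqrt{2\beta n}$. Since $1+(p-\beta)_+/s=\max\{1,(p-\beta_0)/s\}$, this proves (1).

**An unsafe candidate.** For $p>\beta$, detailed balance gives a stationary law for $R$. It is positive with probability $(1-p)/(1-\beta)$. Conditionally on being positive, it is geometric with mean $(1-\beta)p/(p-\beta)$. Recursion (10) is monotone in $R_0$, so $\mathbb ER_n$ is at most the stationary mean $p(1-p)/(p-\beta)$. Substitute this into (11).

**A safe candidate.** For $p<\beta$, the gambler's-ruin probability that $Q$ reaches zero from one is $p(1-\beta)/(\beta(1-p))$. A round starting at zero uses the baseline with probability $1-a$. It leaves zero forever with probability
$$a(1-p)\Big(1-\frac{p(1-\beta)}{\beta(1-p)}\Big)=\frac{a(\beta-p)}{\beta}.$$
Otherwise the queue is again at zero with no baseline episode used. By the strong Markov property, $I_\infty$ is geometric with ratio $(1-a)/(1-a+a(\beta-p)/\beta)=\zeta$. This proves (2).

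**The debt rule.** The counter values after candidate episodes again follow (10). From state $-g\le0$, let $W$ count the baseline episodes before the next candidate episode. It has finite mean because the counter has drift $\beta-p_0>0$ on negative states.

The arrivals in those $W+1$ rounds exceed the catastrophes in the first $W$ by exactly $g+1$. Wald's identity gives $\beta(\mathbb EW+1)-p_0\mathbb EW=g+1$, so
$$\mathbb EW=\frac{g+1-\beta}{\beta-p_0}.$$
The first wait has $g=D$ and all later waits have $g=0$. Therefore $\mathbb ET_n=n+(h_p(n)+\mathbb ED)/(\beta-p_0)$. Since $\mathbb ED=\beta_0(1-\beta)/s$, this is (3). □

### A.4 Proof of Theorem 4.2

**Standard inequalities.** Let $N_j(t)$ count episodes of policy $j$ through round $t$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. Consider two instances and an event $E$ determined by the first $t$ rounds and the private randomness. The chain rule and data processing [12] give
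$$\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big)\le\sum_j\mathbb E[N_j(t)]\,\mathrm{kl}(p_j,p'_j).\tag{12}$$
We also use $(\sqrt x-\sqrt y)^2\le\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. If $\beta\le1/2$ and $\gamma\le\beta/2$, then $y(1-y)\ge3\beta/8$ on $[\beta-\gamma,\beta+\gamma]$. Hence
$$\mathrm{kl}(x,y)\le11\gamma^2/\beta\qquad\text{for }x,y\in[\beta-\gamma,\beta+\gamma].\tag{13}$$
Finally, suppose $p_0=\beta_0$ and all candidates have risk $q>\beta$. Domination implies $\mathbb E\sum_{i\le t}X_i\le\beta t$, so
$$\sum_{j\ge1}\mathbb EN_j(t)\le\frac{ts}{q-\beta_0}.\tag{14}$$

**A bound for each alternative.** Let $m=\mathbb E_pT_n$, which we may assume is finite. Take $t=\lfloor2m\rfloor$ and $E=\{N_1(t)\ge n\}$. Markov's inequality gives $\mathbb P_p(E)\ge1/2$ and $\mathbb P_q(E)\le\mathbb E_qN_1(t)/n$. By (12),
$$\tfrac12\le2\,\mathbb P_q(E)+2\Big(\sqrt{\mathbb P_p(E)}-\sqrt{\mathbb P_q(E)}\Big)^2\le2\,\mathbb E_qN_1(t)\big(1/n+\mathrm{kl}(q,p)\big).$$
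Combining this with (14) gives, for every $q>\beta$,
$$m\ge\frac{q-\beta}{8s\,(1/n+\mathrm{kl}(q,p))}.\tag{15}$$
Taking $q=p$ when $p>\beta$ shows that $n(p-\beta)_+/s\le8m$.

The law of $T_1$ does not depend on the candidate risk. Equation (14) at $q=1$ therefore gives $\mathbb P(T_1\le x)\le ax$. Integrating the tail yields $m\ge\mathbb ET_1\ge1/(2a)\ge1/(4s)$.

**Choosing the alternative.** Put $\gamma=\max\{\beta-p,\sqrt{\beta/n}\}$ and $V=1+\sqrt2\,\beta/\gamma$. Use (1) if $\gamma=\sqrt{\beta/n}$ and (2) otherwise. Together with $n\le m$, this gives
$$\psi_p(n)\le n+\frac{n(p-\beta)_+}{s}+\frac Vs\le9m+\frac Vs.$$
It remains to prove $V/s\le192m$. If $\gamma>\beta/2$, then $V<4$ and $V/s\le16m$. Otherwise $V\le2\beta/\gamma$, and there are two cases.

- If $p>\beta+\gamma$, then $\beta/\gamma\le n\gamma\le n(p-\beta)\le8sm$. Thus $V/s\le16m$.
- If $|p-\beta|\le\gamma$, take $q=\beta+\gamma$ in (15). Equation (13) and $1/n\le\gamma^2/\beta$ give $m\ge\beta/(96s\gamma)$. Thus $V/s\le192m$. □

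### A.5 Proof of Theorem 4.3

**Tilting.** Multiplying the $\mathrm{Bernoulli}(x)$ mass function by $\phi^X$ gives $M(x)$ times the $\mathrm{Bernoulli}(x\phi/M(x))$ mass function. This maps risk $q$ to $p$. It maps $\beta_0$ to $p_0^*=\beta_0\phi/M(\beta_0)\le\beta_0$.

Given a history, a procedure's selection probabilities are the same on all instances. Multiplying over rounds therefore gives, for every procedure,
$$\mathbb E_{\beta_0,q}\,\phi^{X_1+\dots+X_t}=M(q)^t\ \mathbb E_{p_0^*,p}\,z^{I_t}.\tag{16}$$
Since $\phi<1$, domination makes the left side at least $M(\beta)^t$. This proves (4).

**The token rule.** On the instance $(\beta_0,q)$, the rates (9) admit a probability law $\nu$ with zero flow:
$$\nu_1=\nu_0\frac{a(1-q)}{(1-\beta)q},\qquad\nu_{n+1}=\nu_n\frac{\beta(1-q)}{(1-\beta)q}\quad(n\ge1),\qquad\frac1{\nu_0}=1+\frac{a(1-q)}{q-\beta}.$$
Started from $\nu$, the outcomes are i.i.d. $\mathrm{Bernoulli}(\beta)$ by Lemma A.1. Algorithm 1 is this process conditioned on $Q_0=0$. The left side of (16) is therefore at most $M(\beta)^t/\nu_0$. Under Algorithm 1 the law of $I_t$ does not depend on $p_0$, which proves (5).

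**Consequences.** Fix $p\in(0,1)$. The quantity $z$ is continuous in $q$ and tends to infinity as $q\uparrow1$. As $q\downarrow\max\{p,\beta\}$, it tends to $1$ if $p\ge\beta$ and to $1/\zeta$ if $p<\beta$. Thus (4) and (5) cover every $y$ above that limit.

In the remaining case, $p<\beta$ and $1<y\le1/\zeta$. Then (2) gives $\mathbb Ey^{I_t}\le\sum_{k\le t}(y\zeta)^k\le t+1$. The growth rate is zero, the smallest possible value.

Finally, let $0<\zeta'<\zeta$ and choose $q$ with $1/\zeta<z<1/\zeta'$. Equation (16) gives $\mathbb E_{p_0^*,p}\,z^{I_\infty}\ge\lambda^t$ for all $t$. This moment is therefore infinite, which excludes a tail of order $\zeta'^k$. □

### A.6 Proof of Proposition 5.1

**Safety and output.** Treat each baseline round outside an epoch as an epoch of length one. Pad all baseline outcomes as in Appendix A.2.

Condition on everything up to the start of an epoch. Its policy and length are then fixed. By Theorem 3.1, each padded outcome has conditional mean at most $\beta$, given this information and the earlier padded outcomes of the epoch. The tower property gives $\mathbb P(\bar X_t=1\mid\bar X_1,\dots,\bar X_{t-1})\le\beta$. Hence the procedure is dominated.

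Each epoch of a candidate yields an observation with probability at least $a$, so every request is answered almost surely. The buffers deliver each candidate's independent observation stream in order, and baseline requests receive fresh observations. Thus $\mathsf A$ has the same law as under direct sampling.

**Cost.** Fix a candidate, and write $\psi=\psi_{p_j}$ and $N=N_j$. Let $x_k$ be the probability that its epoch $k$ is run. Put $n_k=\max\{n\ge0:\psi(n)\le2^k/4\}$.

Given that epoch $k$ is run, Markov's inequality shows that it yields fewer than $n_k$ observations with probability at most $1/4$. If it yields at least $n_k$ and epoch $k+1$ is run, then $N>n_k$. Therefore
$$x_{k+1}\le x_k/4+\mathbb P\big(4\psi(N)>2^k\big).$$
Also $x_0=\mathbb P(N\ge1)\le\mathbb E\psi(N)$. For $S_L=\sum_{k\le L}2^kx_k$, we obtain
$$S_L\le\mathbb E\psi(N)+\frac{S_L}2+\mathbb E\sum_{k\ge0}2^{k+1}\mathbf 1\{2^k<4\psi(N)\}\le\frac{S_L}2+17\,\mathbb E\psi(N).$$
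Letting $L\to\infty$ and summing over candidates proves the bound. □

The same proof applies to the debt rule, with no padding and with (3) in place of $\psi(n)$ for $n\ge1$. The resulting procedure is outcome-safe on every instance. Since $\beta-p_0\ge s$, its cost bound is larger by at most $34K\beta_0/s^2$.

### A.7 A staged test

**Lemma A.2** (Testing one candidate)**.** *Let $\beta\le1/2$, $0<\eta\le\beta/2$, $0<\alpha\le1/8$ and $0<\varepsilon<1$. There is a test using a bounded number $N$ of $\mathrm{Bernoulli}(p)$ observations with the following properties.*

*(a) If $p\le\beta-\eta$, it rejects with probability at most $2\alpha$. If $p\ge\beta$, it accepts with probability at most $\varepsilon$.*

*(b) For every $p$, $\ \mathbb EN\le C\beta\eta^{-2}\big[\log(1/\alpha)+\mathbb P(\mathrm{accept})\log(1/\varepsilon)\big]$.*

*(c) If $p\ge\beta-\eta/2$, then $\mathbb EN\le C\beta\eta^{-2}\log(1/\alpha)$ and $(p-\beta)_+\mathbb EN\le C\beta\eta^{-1}\log(1/\alpha)$.*

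*Proof.* For $i\ge0$, define
$$g_i=\eta2^{-i-2},\qquad\theta_i=\beta-\eta/2-2g_i,\qquad\alpha_i=16^{-i}\alpha,\qquad n_i=\big\lceil9\beta g_i^{-2}\log(1/\alpha_i)\big\rceil.$$
Then $\theta_0=\beta-\eta$, $\theta_{i+1}=\theta_i+g_i<\beta-\eta/2$, and $2n_i\le n_{i+1}\le10n_i$.

Stage $i$ takes up to $n_i$ fresh observations. It rejects as soon as $\sum_{l\le k}(Y_l-\theta_i)\ge n_ig_i/2$. The test accepts after passing stages $0,\dots,m$, where $m$ is the first index with $n_m\ge9\beta\eta^{-2}\log(1/\varepsilon)$. In particular,
$$n_m\le n_0+90\beta\eta^{-2}\log(1/\varepsilon).$$

**Errors.** We use the maximal Bernstein inequality [16]. For partial sums $S_k$ of i.i.d. centered variables bounded by one, with variance at most $\beta$,
$$\mathbb P\Big(\max_{k\le n}S_k\ge x\Big)\le\exp\Big(-\frac{x^2}{2n\beta+2x/3}\Big).$$
For $x=ng/2$ and $g\le\beta/2$, the bound is at most $e^{-ng^2/(9\beta)}$.

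The probability of passing a stage is nonincreasing in $p$. Applying the inequality at $p=\theta_i$ shows that stage $i$ rejects with probability at most $\alpha_i$ when $p\le\theta_i$. Applying it to the lower tail at $p=\theta_{i+1}$ shows that the stage is passed with probability at most $\alpha_i$ when $p\ge\theta_{i+1}$. Passing stage $m$ requires an empirical mean below $\beta-\eta/2$, which has probability at most $\varepsilon$ when $p\ge\beta$. Since $\sum_i\alpha_i\le2\alpha$, this proves (a).

**Length.** A stage with $\theta_i<p$ is reached with probability at most $\prod_{l<i}\alpha_l\le2\cdot16^{-i}$. Hence
$$\sum_{i:\,\theta_i<p}n_i\,\mathbb P(\text{stage }i\text{ is reached})\le2n_0\sum_{i\ge0}(10/16)^i\le6n_0.\tag{17}$$
Once a stage with $\theta_i\ge p$ is reached, the test accepts with probability at least $1/2$. Such a stage is therefore reached with probability at most $2\,\mathbb P(\mathrm{accept})$. These stages use at most $2n_m$ observations together. Thus $\mathbb EN\le6n_0+4n_m\mathbb P(\mathrm{accept})$, which proves (b).

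If $p\ge\beta-\eta/2$, then (17) covers every stage, so $\mathbb EN\le6n_0$. If $p>\beta$, Wald's identity gives
$$(p-\theta_i)\,\mathbb E[\text{length of stage }i\mid\text{reached}]\le n_ig_i/2+1\le n_i\eta.$$
Summing with (17) gives $(p-\beta)\mathbb EN\le6n_0\eta$. This proves (c). □

### A.8 Proof of Theorem 5.2

**Completion algorithm.** Test the candidates with $u_j>u_0$ in decreasing order of utility, using $\alpha=\delta/4$ and $\varepsilon=\delta/(2K)$. Return the first accepted candidate, or the baseline if none is accepted.

An error requires accepting an unsafe candidate or rejecting the first candidate in this order with risk at most $\beta-\eta$. Its probability is at most $K\varepsilon+2\alpha=\delta$. At most one test accepts, so Lemma A.2(b) gives
$$\sum_j\mathbb EN_j\le CK\beta\eta^{-2}\log(1/\delta).$$

**Search algorithm.** Test the candidates cyclically until one is accepted. The $r$th test uses $\alpha=1/8$ and $\varepsilon_r=\delta/(r(r+1))$. The error probability is at most $\sum_r\varepsilon_r=\delta$ on every instance.

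Suppose some candidate has risk at most $\beta-\eta$. Each cycle then ends the search with probability at least $3/4$. Each candidate is tested at most $4/3$ times in expectation, and the index $r^*$ of the accepting test satisfies $\mathbb Er^*\le4K/3$. By Lemma A.2(b) and Jensen's inequality,
$$\sum_j\mathbb EN_j\le\frac{C\beta}{\eta^2}\Big(\mathbb Er^*+\mathbb E\log\frac{r^*(r^*+1)}{\delta}\Big)\le\frac{C\beta}{\eta^2}\Big(K+\log\frac1\delta\Big).$$

**Waiting.** Consider either algorithm. If $p_j<\beta-\eta/2$, then (2) gives $\psi_{p_j}(N_j)-N_j\le2\beta/(s\eta)$. Otherwise (1), Jensen's inequality and Lemma A.2(c) give
$$\mathbb E\big[\psi_{p_j}(N_j)-N_j\big]\le\frac{(p_j-\beta)_+\mathbb EN_j+1+\sqrt{2\beta\,\mathbb EN_j}}{s}\le\frac{C\beta}{s\eta}\log\frac1\alpha.$$
Proposition 5.1 now proves the upper bounds in (6) and (7). Its debt-rule version proves the claim about outcome safety.

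**Lower bounds.** We use the instances of [1]. The baseline has risk $\beta_0$ and utility zero, and all candidates have utility one. Under $P^0$ every candidate has risk $\beta+\eta$. Under $P^j$, candidate $j$ has risk $\beta-\eta$ instead.

Let $T<\infty$ be the worst-case expected cost of a dominated procedure, and put $t=\lfloor4T\rfloor$. For any event $E$ decided by round $t$, summing (12) over $j$ and using (13) and (14) gives
$$\sum_{j=1}^K\mathrm{kl}\big(P^0(E),P^j(E)\big)\le\frac{11\eta^2}{\beta}\cdot\frac{ts}{s+\eta}.\tag{18}$$
We also use $\mathrm{kl}(1/2,\delta)\ge\frac1{10}\log(1/\delta)$, valid for $\delta\le1/4$.

For completion, let $E$ be the event that the baseline is returned by round $t$. Then $P^0(E)\ge3/4-\delta\ge1/2$ and $P^j(E)\le\delta$. Equation (18) gives
$$4T\ge\frac K{110}\Big(\frac\beta{\eta^2}+\frac\beta{s\eta}\Big)\log\frac1\delta.$$

For search, let $E$ be the event that a candidate is returned by round $t$. Then $P^0(E)\le\delta\le1/4$ and $P^j(E)\ge3/4$. Since $\mathrm{kl}(1/4,3/4)\ge1/2$, equation (18) gives
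$$4T\ge\frac K{22}\Big(\frac\beta{\eta^2}+\frac\beta{s\eta}\Big).$$
Applying (12) from $P^1$ to $P^0$, with $N_1(t)\le t$, also gives $4T\ge\frac{\beta}{110\eta^2}\log(1/\delta)$. Averaging the last two bounds proves (7). □
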